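# A near-optimal tradeoff between entanglement and copy complexity for every Pauli-invariant estimation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring $t\le d^2$ copies of a $d$-dimensional state at a time makes full tomography cheaper by a factor $\sqrt t$. For other estimation problems the gain ranges from nothing to a factor $t$, and no general rule for it was known.

We give such a rule for every finite set $\mathcal O$ of observables that is invariant under Pauli conjugation, which includes every set of Pauli operators. For balanced states ($\|\rho\|\le 4/d$), normalized observables and precision $\varepsilon\le d^{-8}$, we determine the copy complexity of adaptive $t$-copy protocols, for all $t\le d^2$, up to a factor $d^{o(1)}\log(2|\mathcal O|)$. The answer is an optimization over ensembles of *single-copy* states under one constraint, a strong data-processing inequality with constant $1/t$.

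The constraint is necessary by strong subadditivity. Our main result is that it is also sufficient, up to a factor $d^{o(1)}$ in Fisher information. This is a quantum counterpart of the spread lemma of combinatorics. The measurement mixes the unknown copies with decoy states and then tries to identify the decoy. Its analysis uses no Schur–Weyl duality.

## 1 Introduction

Chen, Li and Liu [CLL24] showed that, at high precision, tomography with $t$-copy measurements takes $\widetilde\Theta(d^3/(\sqrt t\,\varepsilon^2))$ copies for $t\le d^2$. They observed that near the maximally mixed state, the information in a measurement outcome is carried by the one-copy marginal of its POVM element. Representation theory then tells us how large this marginal can be in Frobenius norm.

An experimenter often wants only a chosen list of observables. The direction of the marginals then matters, and the square-root law fails. Commuting observables gain nothing from joint measurements, while $t$ anticommuting Pauli operators gain a factor of order $t$. For a general list, Chen, Gong and Zhou [CGZ26] characterize the case $t=1$ and show that the gain is at most $t$. This leaves a gap of a factor $t$, and the question:

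<p align="center"><i>Which one-copy marginals can a measurement on t copies have?</i></p>

**Our results.** Throughout, $d\ge4$ is a power of two, $1\le t\le d^2$, and $P$ ranges over the non-identity Pauli operators. For a sufficiently large absolute constant $C$, put
$$\Lambda=(\log d)^{C}\exp\big(C\sqrt{\log t\,\log\log d}\big)=d^{o(1)}.$$

**Definition 1.1.** An *ensemble* is a finite-valued random variable $X$ together with states $\sigma_x$ on $A=\mathbb C^d$ such that $\mathbb E\sigma_X=I/d$. It is *$t$-spread* if, for every choice of states $u_x$ on a finite-dimensional system $U$, the state $\mathbb E\,|X\rangle\langle X|\otimes\sigma_X\otimes u_X$ satisfies
$$I(A:U)\le I(X:U)/t .$$
Its *profile* is $f_P(\sigma)=t\,\mathbb E\,\mathrm{tr}(P\sigma_X)^2$.

For a $t$-copy POVM $M$, let $f_P(M)$ be its Fisher information per copy about $\mathrm{tr}(P\rho)$ at $\rho=I/d$.

**Theorem 1.2.** Every $t$-copy POVM has the same profile as some $t$-spread ensemble. Conversely, for every $t$-spread ensemble $\sigma$ there is a $t$-copy POVM $M$ with $f_P(M)\ge f_P(\sigma)/\Lambda$ for all $P$ simultaneously.

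Let $\mathcal O$ be a finite set of traceless observables $O=\sum_Po_PP$, normalized so that $\max_{O}\sum_Po_P^2=1$. Call it *Pauli-invariant* if it is closed, up to sign, under conjugation by Pauli operators. Define
$$\Gamma_t(\mathcal O)=\inf_{\sigma\ t\text{-spread}}\ \max_{O\in\mathcal O}\ \sum_P\frac{o_P^2}{f_P(\sigma)}\qquad(0/0:=0).$$

**Theorem 1.3.** Let $\mathcal O$ be Pauli-invariant and $\varepsilon\le d^{-8}$. Let $n^*$ be the least number of copies with which an adaptive $t$-copy protocol estimates all $\mathrm{tr}(O\rho)$, $O\in\mathcal O$, to within $\varepsilon$, with probability $2/3$, for every $\rho$ with $\|\rho\|\le4/d$. Then
$$\Omega\Big(\frac{\Gamma_t(\mathcal O)}{\varepsilon^2}\Big)\le n^*\le O\Big(\Lambda\log(2|\mathcal O|)\,\frac{\Gamma_t(\mathcal O)}{\varepsilon^2}\Big).$$

In this regime, the theorem determines the exponent of the whole tradeoff curve for every set of Pauli operators. Entropy inequalities are the only obstruction, up to $d^{o(1)}$. The method also lets us design collective measurements by solving a classical problem.

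**Corollary 1.4.** Let $(y_P)$ be independent standard Gaussians, and let $X$ be a finite-valued random variable jointly distributed with them. Put $m_P=\mathbb E[y_P\mid X]$. If $\sum_Pm_PP\succeq-\sqrt t\,I$ always, then some $t$-copy POVM has $f_P(M)\ge\mathbb E\,m_P^2/\Lambda$ for all $P$.

Taking $X$ to be a top eigenspace of $\sum_Py_PP$ recovers the gain of $\sqrt t$ for tomography, up to $\Lambda$ (Section 7).

**Our techniques.** We draw a decoy $x$ from the ensemble, mix copies of $\sigma_x$ into the unknown copies, and apply the pretty good measurement for $x$. A spread ensemble is hard to learn, so the measurement mistakes fluctuations of the unknown copies for the decoy. The difficulty is that a tiny error in trace norm can cancel all the signal in the directions of interest. We show that the error is made of lighter families that are themselves hard to predict, and then we recurse.

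### 1.1 Related work

The rate of [CLL24] is now known for all $t$ and small $\varepsilon$ [PSW26, KLMR26], and for every rank [NZ26]. Rubin [Rub26] studies block measurements of Gaussian states. These results concern particular, highly symmetric problems. For a fixed model, [CMS27] classifies rates of convergence to the Holevo bound as $t\to\infty$. The closest general result at finite $t$ is [CGZ26].

Linearization, and recentering by mixing with a known state, come from [CLL24]. Planting a decoy and resampling it is modeled on the Bayesian proof [MNSZ22] of the spread lemma [ALWZ21, FKNP21]. A Gaussian relative is van Handel's comparison theorem [vH25]. Adding many copies of side information so that one more changes little is the pinning idea of [Mon08, RT12]. The resolvent identity in Lemma 4.5 is due to Petz; see [CV20].

### 1.2 Discussion and open problems

**Other states and losses.** Our upper bound needs balanced states and Pauli invariance. We do not know whether a similar formula holds without them.

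**The factor $\Lambda$.** Our bounds improve on the factor-$t$ gap only when $t$ exceeds a power of $\log d$. Can $\Lambda$ be made polylogarithmic?

**Efficiency.** We do not claim that $\Gamma_t$ is easy to compute or that the measurements have small circuits.

## 2 Technical overview

### 2.1 Basic setup

Logarithms are natural, and $a\lesssim b$ means $a\le(\log d)^{O(1)}b$. We write $\tau$ for $\mathrm{tr}/d$ on $A$, tensored with the ordinary trace on any other system, and $\|X\|_2^2=\tau(XX^\dagger)$.

A $t$-copy protocol measures $t$ fresh copies per round and keeps only classical data between rounds. Let $\rho_\theta=(I+\sum_P\theta_PP)/d$. For a POVM $\{M_z\}$, put $\mu(z)=\mathrm{tr}M_z/d^t$, and let $\sigma_z$ be the average one-copy marginal of $M_z/\mathrm{tr}M_z$. With $s_P(z)=t\,\mathrm{tr}(P\sigma_z)$ and $\zeta=\|\sum_P\theta_PP\|\le1/t$, expanding the tensor power gives
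$$\Big|\frac{\mathrm{tr}(M_z\rho_\theta^{\otimes t})}{\mu(z)}-1-\sum_P\theta_Ps_P(z)\Big|\le(t\zeta)^2. \tag{1}$$
So $s_P$ is the score, and $f_P(M)=\mathbb E_\mu s_P^2/t=f_P(\sigma)$. Continuous outcomes can be discretized with arbitrarily small loss.

For weights $w_P\ge0$, put $\beta_t(w)=\sup_M\sum_Pw_Pf_P(M)$. Measuring disjoint blocks shows that $\beta_1\le\beta_t$, and that $\beta_k\le2\beta_t$ for $k\le t$.

A *family* is a matrix-valued function $G_x$ on a finite probability space. We use the seminorm
$$\|G\|_w^2=\sum_Pw_P\,\mathbb E\,|\tau(PG_x)|^2\le\max_Pw_P\cdot\mathbb E\|G_x\|_2^2. \tag{2}$$
A family is *covariant* if the Pauli group acts on the space, preserving the measure, and $G_{gx}=gG_xg^\dagger$. Its mean is then a multiple of $I$.

We use Sion's minimax theorem and three standard matrix facts.

- **(F1)** If $ZZ^\dagger\preceq X+Y$ with $X,Y\succeq0$, then $Z=Z_0+Z_1$ with $Z_0Z_0^\dagger\preceq X$ and $Z_1Z_1^\dagger\preceq Y$ (Douglas' lemma).
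- **(F2)** $\|(XX^\dagger)^{1/2}-(YY^\dagger)^{1/2}\|_2\le\sqrt2\,\|X-Y\|_2$ [AY81].
- **(F3)** $\mathrm{tr}(\sqrt\rho-\sqrt\sigma)^2\le D(\rho\|\sigma)$ for states $\rho,\sigma$.

### 2.2 Key technical tools

Section 3 relaxes spreadness to a one-sided property, being *hidden*, which passes to smaller positive semidefinite families.

Section 4 takes a hidden family of trace $1/n$ and plants $n$ independent decoys from it. It uses only about $\delta t$ copies, so the decoys are almost unpredictable. Two errors remain. One is analytic in the planting strength, and we cancel it by polynomial extrapolation. The other comes from the predictable part of the decoys and has relative weight about $\delta$. To show that this second error is again hidden, we give the measurement many copies of any would-be predictor.

Section 5 iterates. Each level loses $(\log d)^{O(1)}$, there are about $\log t/\log(1/\delta)$ levels, and using only $\delta t$ copies loses $1/\delta$ once. Balancing these losses gives $\Lambda$.

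## 3 Spread ensembles and hidden families

**Lemma 3.1.** The ensemble $(\sigma_z)$ of a $t$-copy POVM is $t$-spread.

*Proof.* Consider the state $\sum_z|z\rangle\langle z|\otimes M_z/d^t\otimes u_z$ on $XA_1\cdots A_tU$. Its marginal on $A_1\cdots A_t$ is a product state. Data processing, strong subadditivity and convexity give, in turn,
$$I(X:U)\ge I(A_1\cdots A_t:U)\ge\sum_iI(A_i:U)\ge t\,I(A:U).\qquad\square$$

**Definition 3.2.** A *test* consists of matrices $u_x\succeq0$ on a system $U$ with $\mathrm{tr}\,u_x\le1$, and an operator $0\preceq H\preceq I$ on $AU$. With $\bar u=\mathbb Eu_x$, put
$$T_x=\mathrm{tr}_U[H(I\otimes u_x)],\qquad\kappa=\mathbb E\,\mathrm{tr}\,u_x(\log u_x-\log\bar u)+\mathrm{tr}\,\bar u .$$
The *cost* of the test is $\mathbb E\tau(T_x)+\kappa/t$. Its *value* on a family $Q$ is $\mathbb E\tau(T_xQ_x)$. A family $Q\succeq0$ is *hidden* if no test has value on $Q$ above its cost.

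For normalized $u_x$ we have $\kappa=I(X:U)+1$. In general, the completion $\hat u_x=u_x\oplus(1-\mathrm{tr}\,u_x)$ has $I(X:U)\le\kappa$, because $-(1-s)\log(1-s)\le s$. We extend $H$ by zero on the new dimension. Tests can be mixed by weighted direct sums, and cost and value are affine under mixing.

**Lemma 3.3.** If $\sigma$ is $t$-spread, then $d\sigma/2$ is hidden and $f_P(\sigma)\le2$.

*Proof.* Let $p$ be the value of a test on $d\sigma$, and let $q=\mathbb E\tau(T_x)$. Then $(\sqrt p-\sqrt q)^2\le I(A:U)\le\kappa/t$, so $p\le2q+2\kappa/t$.

For the second claim, let $U\in\{\pm1\}$ have conditional mean $\mathrm{tr}(P\sigma_x)$, and put $e=\mathbb E\,\mathrm{tr}(P\sigma_x)^2$. The $\chi^2$ bound gives $I(X:U)\le e$. Measuring $P$ and applying Pinsker's inequality gives $I(A:U)\ge e^2/2$. So $e\le2/t$. $\square$

**Lemma 3.4.** Hidden families form a convex set that contains the constant family $I$. If $Q$ is hidden, then so are:

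1. every $Q'$ with $0\preceq Q'\preceq Q$;
2. its *twirl* $(gQ_xg^\dagger)_{(x,g)}$, with $g$ a uniform Pauli operator, which is covariant and has the same $\|\cdot\|_w$;
3. $Q/\log(e/p)$, on the space conditioned on an event of probability $p$.

*Proof.* Only the last two claims need an argument. For (2), fixing $g$ gives a test on the original space. By concavity of entropy, the average $\kappa$ of these tests is at most the original $\kappa$. For (3), extend a test by $u_x=0$ off the event. Its value and $\mathbb E\tau(T_x)$ are multiplied by $p$, and $\kappa$ by at most $p\log(e/p)$. $\square$

**Lemma 3.5.** The sum of any $t$ or fewer of the weights $w_P$ is at most $6\beta_t(w)$.

*Proof.* For each chosen $P$ in turn, measure $\Sigma_P=\sum_iP^{(i)}$ weakly, with Kraus operators $(2\pi t)^{-1/4}e^{-(y-\Sigma_P)^2/4t}$. Averaged over $y$, this channel is unital. It fixes $\Sigma_{P'}$ if $P'$ commutes with $P$, and multiplies it by $e^{-1/2t}$ otherwise. So the outcome for $P$ has mean $\lambda_Pt\theta_P$ with $\lambda_P\ge e^{-1/2}$, and variance $2t$ at $\theta=0$. By the Cramér–Rao inequality, $f_P\ge1/(2e)>1/6$. $\square$

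## 4 The decoy measurement

**Proposition 4.1.** Suppose $\beta\ge\beta_t(w)$ and $w_P\le6\beta/t$ for all $P$. Let $\delta\le1/2$ be a power of two, and let $n\le\delta t$ be a positive integer. Let $Q$ be covariant and hidden, with $\tau(Q_x)=1/n$ for all $x$.

Then there are $O(\log^2d)$ pairs $\lambda_i\in\mathbb R$, $a_i>0$ with $a_i\lesssim\delta$ and $\lambda_i^2a_i\lesssim1$, and a decomposition into covariant Hermitian families
$$Q=W+r+\sum_i\lambda_iG_i,$$
such that:

1. $\|W\|_w^2\lesssim\beta/(n\delta t)$ and $\mathbb E\,\tau|r_x|\le d^{-2}$;
2. $G_i\succeq0$, $e_i:=\mathbb E\tau(G_i)\le a_i$, and $\mathbb E\|\sqrt{G_i}-\sqrt{e_i}\,I\|_2^2\lesssim a_i/n$;
3. the value of every test on $\sum_iG_i$ is $\lesssim$ its cost.

It suffices to handle one test at a time, provided that $\lambda_i$, $a_i$ and the implied constants do not depend on the test. Indeed, the decompositions that satisfy (1) and (2) form a compact convex set, since $(e,G)\mapsto\tau\sqrt{eG}$ is jointly concave. The minimax theorem then gives one decomposition for all tests.

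We can restrict the test further.

- By continuity, it is enough to consider tests with $\hat u_x\succ0$.
- Replace $u_x$ by $d^{-2}\bigoplus_gu_{g^{-1}x}$ and $H$ by $\bigoplus_ggHg^\dagger$. This preserves the cost and the value on covariant families. Now $T$ is covariant, and $u_{gx}$ is obtained from $u_x$ by a unitary that depends only on $g$.
- If $\kappa>\delta t$, then the value is at most $\sum_ia_i\lesssim\kappa/t$, so the decomposition built for any other test works.

Fix such a test, with $\kappa\le\delta t$.

### 4.1 Construction

Set $p=2\log_2d$ and $h=4(8+2p)$. Let $\mathcal C$ be the $L+1$ Chebyshev extrema of $[0,1/(4h)]$. Lagrange interpolation gives coefficients $\alpha_c$ with $\phi'(0)=\sum_c\alpha_c\phi(c)$ for all polynomials $\phi$ of degree at most $L$. Their signs alternate, so evaluating on the Chebyshev polynomial gives $\sum_c|\alpha_c|=8L^2h$. Choose $L=O(\log d)$ with $48L^2h2^{-L}\le d^{-2}$.

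Let $\mathbf x=(x_1,\dots,x_n)$ be independent samples, with joint law $\mu$. Put
$$S_{\mathbf x}=\sum_jQ_{x_j},\qquad v_{\mathbf x}=\frac1n\sum_j\hat u_{x_j}.$$
Consider a system made of two kinds of registers, all independent given $\mathbf x$.

- There are $k=\lceil\delta t\rceil$ *sites*. Each holds a uniform classical label $c\in\mathcal C$ and the state $(I+cS_{\mathbf x})/((1+c)d)$.
- There are $m$ *side registers* $U_1,\dots,U_m$, each in the state $v_{\mathbf x}$.

Lemma 4.5 will choose $m$ with $\delta t\le m\kappa\le4\delta t$.

Let $A$ be the quantum part of the first site. Let $B$ consist of the other sites and the side registers, and let $b_{\mathbf x}\succ0$ be its state. Put
$$\xi=I\otimes\mathbb Eb_{\mathbf x},\qquad\nu=\mathbb E\,S_{\mathbf x}\otimes b_{\mathbf x}.$$

An *amplitude* $\Phi$ is a family of operators $\Phi_{\mathbf x}:A'\otimes B\to A\otimes B$, where $A'$ is $A$ or $A\oplus A$. We identify it with the block row $(\sqrt{\mu(\mathbf x)}\Phi_{\mathbf x})_{\mathbf x}$, so that $\Phi\Phi^\dagger=\mathbb E\Phi_{\mathbf x}\Phi_{\mathbf x}^\dagger$. Write
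$$[\Phi,\Psi]_{\mathbf x}=\mathrm{tr}_B\,\Phi_{\mathbf x}\Psi_{\mathbf x}^\dagger,\qquad[\Phi]=[\Phi,\Phi].$$
Each $\Phi_{\mathbf x}$ lies in a tensor product $\mathrm{HS}(A',A)\otimes\mathrm{HS}(B)$ of Hilbert–Schmidt spaces, and the bracket takes the inner product in the second factor. Define
$$Y_{\mathbf x}=I\otimes b_{\mathbf x}^{1/2},\qquad Z_{\mathbf x}=S_{\mathbf x}^{1/2}\otimes b_{\mathbf x}^{1/2},\qquad\Psi^c=\xi^{1/2}(\xi+c\nu)^{-1/2}\,(Y,\sqrt c\,Z). \tag{3}$$
Then $YY^\dagger=\Psi^c\Psi^{c\dagger}=\xi$ and $ZZ^\dagger=\nu$. The prefactor in (3) is a contraction, so $\|\Psi^c_{\mathbf x}\|_2^2\le2$.

**Lemma 4.2.** $\|[\Psi^c]\|_w^2\lesssim\beta/(\delta t)$ for every $c\in\mathcal C$.

*Proof.* Given $k$ copies of $\rho$, sample a decoy $\mathbf x$ and prepare the system above, with one change. At each site labeled $c$, use a copy of $\rho$ in place of the mixture component $I/d$. Discard $\mathbf x$, and apply the pretty good measurement of the unchanged ensemble.

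At $\rho=I/d$ the outcome has law $\mu$. On the block where the first site has label $c$, the POVM element of $\mathbf x$ is
$$\mu(\mathbf x)\,(\xi+c\nu)^{-1/2}\big((I+cS_{\mathbf x})\otimes b_{\mathbf x}\big)(\xi+c\nu)^{-1/2}.$$
We have $P\otimes\mathbb Eb_{\mathbf x}=\xi^{1/2}(P\otimes I)\xi^{1/2}$. By symmetry among the sites, the score for $\theta_P$ is therefore
$$\frac{k}{|\mathcal C|(1+c)}\,\tau(P[\Psi^c]_{\mathbf x}).$$
Its weighted second moment is at most $k\beta_k(w)\le2k\beta$. $\square$

### 4.2 Removing the predictable part

**Lemma 4.3.** $Z=Z_0+Z_1$ with $Z_0Z_0^\dagger\preceq h\xi$ and $\|Z_1\|_2^2\lesssim\delta$.

*Proof.* By (F1), it suffices to show $\nu\preceq h\xi+D$ with $D\succeq0$ and $\tau(D)\lesssim\delta$.

Each site of $B$ can be prepared from a copy of $nQ_{x_j}/d$, and each side register from a copy of $\hat u_{x_j}$, with an independent uniform $j$ each time. The desired inequality is preserved by channels on $B$ and by averaging. So we may fix these indices and take $B=C_1\cdots C_n$, where $C_j$ holds $k_j$ copies of the first kind and $m_j$ of the second.

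Let $c_{j,x}$ be the state of $C_j$, and let $\bar c_j$ be its mean. Put
$$\nu_j=\mathbb E\,Q_x\otimes c_{j,x},\qquad\xi_j=I\otimes\bar c_j,\qquad D_j=(\nu_j-\xi_j)_+ .$$
Since $Q$ is hidden,
$$\sum_j\tau(D_j)\le\sum_j\frac{1+k_j\log d+m_j\kappa}{t}\lesssim\delta .$$
By covariance, $\mathrm{tr}_{C_j}D_j=\tau(D_j)I\preceq I/n$.

Apply (F1) to $\nu_j\preceq\xi_j+D_j$. This gives $\tilde\nu_j=\xi_j^{1/2}K_j\xi_j^{1/2}$, with $0\preceq K_j\preceq I$, such that
$$\nu_j\preceq2\tilde\nu_j+2D_j,\qquad\tilde\nu_j\preceq2\nu_j+2D_j .$$
In particular $\mathrm{tr}_{C_j}\tilde\nu_j\preceq4I/n$. With $K=\sum_jK_j$, we obtain $\nu\preceq2\xi^{1/2}K\xi^{1/2}+D'$, where $D'\succeq0$ and $\tau(D')\lesssim\delta$.

Let $K$ act on $A\otimes\bigotimes_j\mathrm{HS}(C_j)$ by left multiplication. Let $\pi_j$ project onto the orthogonal complement of $\bar c_j^{1/2}$. Then
$$K_j\preceq2(1-\pi_j)K_j(1-\pi_j)+2\pi_jK_j\pi_j\preceq8/n+2\pi_j .$$
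Moreover, $K$ changes $\sum_j\pi_j$ by at most one. Starting from $\sum_j\pi_j=0$, this gives $\tau(\xi K^p)\le(8+2p)^p=(h/4)^p$. Hence
$$\tau\big(\xi(K-h/2)_+\big)\le h2^{-p}\le h/t\lesssim\delta .$$
The inequality $K\preceq h/2+(K-h/2)_+$ finishes the proof. $\square$

Define $\tilde\Psi^c$ by (3), with $Z_0$ in place of $Z$ and $Z_0Z_0^\dagger$ in place of $\nu$. We claim that
$$\|\Psi^c-\tilde\Psi^c\|_2^2\lesssim\delta. \tag{4}$$
Take polar decompositions $(Y,\sqrt cZ)=\omega^{1/2}V$ and $(Y,\sqrt cZ_0)=\tilde\omega^{1/2}\tilde V$. By (F2), $\|\omega^{1/2}(V-\tilde V)\|_2\le(1+\sqrt2)\|Z_1\|_2$. Now (4) follows from $\Psi^c-\tilde\Psi^c=\xi^{1/2}(V-\tilde V)$ and $\xi\preceq\omega$.

### 4.3 Linearization by extrapolation

**Lemma 4.4.** For each $\mathbf x$, let $\Pi_{\mathbf x}$ be an orthogonal projection on $\mathrm{HS}(B)$ that either fixes or annihilates $b_{\mathbf x}^{1/2}$. Then
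$$[\Pi Z_0]=\sum_c\alpha_c[\Pi\tilde\Psi^c]-F+r,$$
where $\mathbb E\|F_{\mathbf x}\|_2^2\lesssim1$ and $\mathbb E\,\tau|r_{\mathbf x}|\le d^{-2}$.

*Proof.* Write $Y=\xi^{1/2}\hat Y$ and $Z_0=\xi^{1/2}\hat Z$, so that $\|\hat Y\|=1$ and $\|\hat Z\|^2\le h$. Then $\tilde\Psi^c=X(c)(\hat Y,\sqrt c\hat Z)$, where
$$X(c)=\frac1\pi\int_0^\infty\big(R_s^{-1}+c\hat Z\hat Z^\dagger\big)^{-1}\frac{ds}{\sqrt s},\qquad R_s=\xi(\xi+s)^{-1}.$$

For complex $|c|\le1/(2h)$, the inverse has the form $R_s^{1/2}M_sR_s^{1/2}$ with $\|M_s\|\le2$. Also $\frac1\pi\int R_s\,ds/\sqrt s=\xi^{1/2}$. By Cauchy–Schwarz, $X(c)=\xi^{1/4}M\xi^{1/4}$ with $\|M\|\le2$. So $X$ is analytic on this disk, with $\|X(c)\|_2\le2$. Cauchy's estimate gives $\|X'(0)\|_2\le4h$.

The function
$$\phi(c)=[\Pi X(c)\hat Y,\Pi X(\bar c)\hat Y]+c\,[\Pi X(c)\hat Z,\Pi X(\bar c)\hat Z]$$
is analytic on the disk and satisfies $\mathbb E\,\tau|\phi(c)|\le6$. It equals $[\Pi\tilde\Psi^c]$ for $c\in\mathcal C$. At these points its Taylor remainder after degree $L$ is at most $6\cdot2^{-L}$. Hence $r=\phi'(0)-\sum_c\alpha_c\phi(c)$ has the claimed size.

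Finally, $\phi'(0)=[\Pi Z_0]+F$, where $F$ is $[X'(0)\hat Y,\Pi Y]$ plus its adjoint. For each $\mathbf x$, this bracket is either zero or the component of $X'(0)\hat Y_{\mathbf x}$ along the unit vector $b_{\mathbf x}^{1/2}$. So $\mathbb E\|F_{\mathbf x}\|_2^2\le64h^2$. $\square$

### 4.4 The side registers are rarely disturbed

Let $\mathsf n_i$ project $\mathrm{HS}(U_i)$ onto the orthogonal complement of $v_{\mathbf x}^{1/2}$. Put $\mathsf N=\sum_i\mathsf n_i$.

**Lemma 4.5.** There is an $m$ with $\delta t\le m\kappa\le4\delta t$ such that $\langle\Psi^c,\mathsf N\Psi^c\rangle\lesssim1$ for all $c\in\mathcal C$.

*Proof.* Fix $c$ and put $\omega=\xi+c\nu$. Let $\xi_+,\omega_+$ be the same operators with one more side register. Define
$$\mathcal P=\tau(\xi^{3/2}\omega^{-1/2})-\tau(\xi^{1/2}\omega^{1/2}).$$
Since $\xi\preceq\omega$, $\tau(\xi)=1$ and $\tau(\omega)\le2$, we have $-2\le\mathcal P\le0$. We show that
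$$\big\|(\xi_+^{1/2}\omega_+^{-1/2}-\xi^{1/2}\omega^{-1/2}\otimes I)\,\omega_+^{1/2}\big\|_2^2\le\mathcal P_+-\mathcal P. \tag{5}$$

Put $\Omega=\omega^{1/2}$ and $\Delta(X)=\xi X\omega^{-1}$, and define $\Omega_+,\Delta_+$ likewise. The isometry $\mathcal I(X)=(X\omega^{-1/2}\otimes I)\omega_+^{1/2}$ satisfies $\mathcal I\Omega=\Omega_+$ and $\mathcal I^\dagger\Delta_+\mathcal I=\Delta$. For $s>0$, let
$$y_s=(\Delta_++s)^{-1}\Omega_+-\mathcal I(\Delta+s)^{-1}\Omega .$$
Expanding the square gives
$$E_s:=\langle\Omega_+,(\Delta_++s)^{-1}\Omega_+\rangle-\langle\Omega,(\Delta+s)^{-1}\Omega\rangle=\langle y_s,(\Delta_++s)y_s\rangle\ge s\|y_s\|_2^2 .$$

We use the representations
$$z^{1/2}=\frac1\pi\int_0^\infty\Big(s^{-1/2}-\frac{s^{1/2}}{z+s}\Big)ds,\qquad z^{3/2}=\frac1\pi\int_0^\infty\Big(zs^{-1/2}-s^{1/2}+\frac{s^{3/2}}{z+s}\Big)ds .$$
They give $\mathcal P_+-\mathcal P=\frac1\pi\int s^{1/2}(1+s)E_s\,ds$. The vector in (5) is $\Delta_+^{1/2}\Omega_+-\mathcal I\Delta^{1/2}\Omega=-\frac1\pi\int s^{1/2}y_s\,ds$, so its norm is at most $\frac1\pi\int\sqrt{E_s}\,ds$. Cauchy–Schwarz and $\frac1\pi\int\frac{ds}{\sqrt s(1+s)}=1$ prove (5).

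Write $\Psi_m^c$ for the amplitude with $m$ side registers. The left side of (5) equals $\|\Psi^c_m-\Psi^c_{m-1}\otimes v^{1/2}\|_2^2$. This is at least $\|\mathsf n_m\Psi^c_m\|_2^2$, which equals $\langle\Psi^c_m,\mathsf N\Psi^c_m\rangle/m$ by symmetry.

Let $m_0=\lceil\delta t/\kappa\rceil$, and sum (5) over $c\in\mathcal C$ and $m_0<m\le2m_0$. The right sides telescope to at most $2|\mathcal C|$. So some $m$ in this range has $\sum_c\langle\Psi^c_m,\mathsf N\Psi^c_m\rangle\le4|\mathcal C|$. $\square$

For a family $G_{\mathbf x}$, put $\overline G_x=\frac1n\sum_j\mathbb E[G_{\mathbf x}\mid x_j=x]$. The value of our test on $\overline{[\Phi]}$ is
$$\mathrm{val}(\Phi)=\mathbb E\,\tau\big[H([\Phi]_{\mathbf x}\otimes v_{\mathbf x})\big].$$
Its square root is a seminorm, and it is additive over orthogonal decompositions of $\mathrm{HS}(B)$. Write $\Phi_{\le\ell}$ for the projection of $\Phi$ onto $\{\mathsf N\le\ell\}$.

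**Lemma 4.6.** If $\Phi\Phi^\dagger\preceq4(h\xi+\nu)$, then for every $\ell\ge0$,
$$\mathrm{val}(\Phi_{\le\ell})\lesssim\mathrm{cost}+\tfrac1m\langle\Phi_{\le\ell+1},\mathsf N\Phi_{\le\ell+1}\rangle .$$

*Proof.* Let $H_i$ be $H$ acting on $AU_i$. The marginal of $\nu$ on $AU_i$ is
$$\mathbb E\,Q_x\otimes\hat u_x+(1-1/n)\,I\otimes\mathbb E\hat u_x .$$
Since $Q$ is hidden, $\|H_i^{1/2}\Phi\|_2^2\le4(h+2)\,\mathrm{cost}$.

Let $\Pi_i$ project onto $\{\mathsf N-\mathsf n_i\le\ell\}$. It commutes with $H_i$. We have the orthogonal decomposition
$$\Phi_{\le\ell}=(1-\mathsf n_i)\Pi_i\Phi+\mathsf n_i\Phi_{\le\ell}.$$
In the first term, register $U_i$ is exactly in the state $v_{\mathbf x}$ and is uncorrelated with the rest. So it can play the role of the fresh register in the definition of val. The value of that term is thus
$$\|H_i^{1/2}(1-\mathsf n_i)\Pi_i\Phi\|_2^2\le2\|H_i^{1/2}\Phi\|_2^2+2\|\mathsf n_i\Phi_{\le\ell+1}\|_2^2 .$$
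The value of the second term is at most $\|\mathsf n_i\Phi_{\le\ell+1}\|_2^2$. Add the two bounds and average over $i$. $\square$

### 4.5 Proof of Proposition 4.1

**The error amplitudes.** Let $(\Psi,\tilde\Psi)$ range over $(Z,Z_0)$ and the pairs $(\Psi^c,\tilde\Psi^c)$. Every pair satisfies
$$\|\Psi_{\mathbf x}\|_2^2\le2,\qquad\|\Psi-\tilde\Psi\|_2^2\lesssim\delta,\qquad\langle\Psi,\mathsf N\Psi\rangle\lesssim1,\qquad\Psi\Psi^\dagger,\ \tilde\Psi\tilde\Psi^\dagger\preceq h\xi+\nu .$$
Let $\chi(\mathbf x)$ indicate that $\|\tilde\Psi_{\mathbf x}\|_2\le3$ for all pairs. By Markov's inequality, $\Pr[\chi=0]\lesssim\delta$. So $\Phi=\Psi-\chi\tilde\Psi$ satisfies
$$\|\Phi\|_2^2\lesssim\delta,\qquad\|\Phi_{\mathbf x}\|_2\le5,\qquad\Phi\Phi^\dagger\preceq4(h\xi+\nu).$$

For $\ell=1,2,4,\dots,1/(2\delta)$, let a subscript $\ell$ denote projection onto $\{\ell\le1+\mathsf N<2\ell\}$. Let $\Pi$ be the sum of these projections, and put $\Psi_*=(1-\Pi)\Psi$. Define
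$$\Xi_\ell^\pm=\sqrt\delta\,\Psi_\ell\pm\Phi_\ell/\sqrt\ell .$$
Expanding the brackets gives
$$[\Psi]-[\chi\Pi\tilde\Psi]=\frac1\delta[\sqrt\delta\,\Psi_*]+\sum_\ell\Big(\frac12\sqrt{\frac\ell\delta}\,\big([\Xi_\ell^+]-[\Xi_\ell^-]\big)-\ell\,[\Phi_\ell/\sqrt\ell]\Big). \tag{6}$$

We have $\|\Psi_\ell\|_2^2\lesssim1/\ell$ and $\|\Psi_*\|_2^2\lesssim\delta$. So the first bracket on the right has mean trace $\lesssim\delta^2$, and those with index $\ell$ have mean trace $\lesssim\delta/\ell$. Take these bounds as the numbers $a_i$. In every case, the squared coefficient times $a_i$ is $\lesssim1$.

Lemma 4.6 and $\delta/m\le\kappa/t$ give
$$\mathrm{val}(\sqrt\delta\,\Psi)\lesssim\mathrm{cost},\qquad\mathrm{val}(\Phi_\ell/\sqrt\ell)\lesssim\mathrm{cost}.$$
Hence every bracket on the right of (6) has value $\lesssim\mathrm{cost}$.

**Assembling the terms.** Apply (6) to the pair $(Z,Z_0)$, noting that $[Z]=S$. Then apply Lemma 4.4 with the projection $\chi\Pi$, and then (6) for each $c$. The result is
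$$S=W'+r+\sum_i\lambda_iG_i',\qquad W'=\sum_c\alpha_c[\Psi^c]-F .$$
Here the $G'_i$ are the brackets on the right of (6). Each $\lambda_i$ is the coefficient in (6) multiplied by $1$ or $-\alpha_c$. These numbers do not depend on the test. By Lemma 4.2 and (2), $\|W'\|_w^2\lesssim\beta/(\delta t)$.

Replace every family $G_{\mathbf x}$ in this identity by $\mathbb E_g\,g^\dagger G_{g\mathbf x}g$. This makes it covariant, fixes $S$, and preserves all our bounds.

**Returning to one decoy.** Apply $G\mapsto\overline G$ to the identity. Since $\overline S=Q+(1-1/n)I$, we get the required decomposition, with $W=\overline{W'}-(1-1/n)I$, remainder $\overline r$, and $G_i=\overline{G_i'}$. Claim (3) holds for our test.

Each $\tau(PW'_{\mathbf x})$ has mean zero, so its conditional expectations given the independent $x_j$ are orthogonal. Hence $\|W\|_w^2\le\|W'\|_w^2/n$. Averaging does not increase the mean trace norm of $r$. This proves (1).

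For (2), assume $e_i>0$. Consider the state $\varrho=\sum_{\mathbf x}\mu(\mathbf x)|\mathbf x\rangle\langle\mathbf x|\otimes G'_{i,\mathbf x}/(e_id)$, whose marginal on $A$ is $I/d$. Let $\mu_1$ be the law of one $x_j$. Strong subadditivity and the pointwise bound $\|G'_{i,\mathbf x}\|=O(d)$ give
$$\sum_jD(\varrho_{X_jA}\,\|\,\mu_1\otimes I/d)\le D(\varrho\,\|\,\mu\otimes I/d)\le\log\big(O(d)/e_i\big).$$
By convexity and (F3),
$$\mathbb E\|\sqrt{G_i}-\sqrt{e_i}\,I\|_2^2\le\frac{e_i}{n}\log\frac{O(d)}{e_i}\lesssim\frac{a_i}n ,$$
where we used $a_i\ge\delta^2\ge d^{-4}$. $\square$

## 5 From hidden families to measurements

**Theorem 5.1.** Let $Q$ be hidden, with $\tau(Q_x)\le1$ for all $x$. There is a $t$-copy POVM such that, for all $P$,
$$f_P(M)\ge\frac4\Lambda\min\{1,\ t\,\mathbb E\,\tau(PQ_x)^2\}.$$

Theorem 1.2 follows from this theorem and Lemmas 3.1 and 3.3.

*Proof.* The profiles of POVMs form a convex set. By the minimax theorem, it suffices to show for all weights $w^0\ge0$, with $\beta=\beta_t(w^0)$, that
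$$\sum_Pw^0_P\min\{1,\ t\,\mathbb E\tau(PQ_x)^2\}\le\Lambda\beta/8 .$$
By Lemma 3.5, the $t$ largest weights contribute at most $6\beta$. Set them to zero and call the remaining weights $w$. Then $w_P\le6\beta/t$. It remains to bound $t\gamma(1)$, where
$$\gamma(\eta)=\sup\big\{\|Q\|_w^2/\eta'\ :\ 0<\eta'\le\eta,\ Q\text{ hidden},\ \tau(Q_x)\le\eta'\text{ for all }x\big\}.$$

**Base case.** After twirling, the matrices $\Pr[x]\,Q_x/\eta'$ form part of a single-copy POVM. Its weighted Fisher information is at least $\|Q\|_w^2/\eta'^2$. Hence
$$\gamma(\eta)\le\eta\beta. \tag{7}$$

**Recursion.** Let $\delta\le1/2$ be a power of two. We claim that for $\eta\le1$,
$$\gamma(\eta)\lesssim\frac\beta{\delta t}+\gamma(\delta\eta). \tag{8}$$
Take $Q$ and $\eta'$ as in the supremum. If $\eta'<2/(\delta t)$, then (7) suffices. Otherwise put $n=\lfloor2/\eta'\rfloor$, so that $2\le n\le\delta t$ and $\eta'/2\le1/n\le\eta'$. Let $Q'$ be the twirl of
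$$Q_x/2+\big(1/n-\tau(Q_x)/2\big)I .$$
It is hidden by Lemma 3.4, and $\|Q'\|_w=\|Q\|_w/2$. Apply Proposition 4.1 to $Q'$.

Put $Y_i=\sqrt{G_i}-\sqrt{e_i}\,I$. Then
$$G_i=e_iI+2\sqrt{e_i}\,Y_i+Y_i^2,\qquad Y_i^2\preceq G_i+e_iI .$$
Fix a constant $p_0$ such that $p\log^2(e/p)\le1/16$ for all $p\le p_0$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-p_0$ on which $\tau|r|\lesssim d^{-2}$ and $\tau(Y_i^2)\lesssim a_i/n$ for all $i$. We bound the pieces of $Q'$ one at a time.

- By Lemma 3.4(3), $\|Q'1_{\mathcal E^c}\|_w^2\le\eta'\gamma(\eta)/16$.
- By Proposition 4.1(1), $\|W\|_w^2\lesssim\eta'\beta/(\delta t)$.
- By (2) and $\|r\|_2^2\le d(\tau|r|)^2$, we have $\|r1_{\mathcal E}\|_w^2\lesssim\eta'\beta/t$.
- By (2) again, $\lambda_i^2e_i\|Y_i\|_w^2\lesssim\eta'\beta/t$.
- Divide $Y_i^21_{\mathcal E}$ by a large enough power of $\log d$. The result is hidden, by Proposition 4.1(3). Its trace is at most $\min\{a_i,\delta\}\eta'$ everywhere. Hence
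$$\lambda_i^2\|Y_i^21_{\mathcal E}\|_w^2\lesssim\lambda_i^2a_i\,\eta'\gamma(\delta\eta)\lesssim\eta'\gamma(\delta\eta).$$

There are $O(\log^2d)$ pieces. Summing them and taking the supremum gives
$$\tfrac14\gamma(\eta)\le\tfrac1{16}\gamma(\eta)+(\log d)^{O(1)}\Big(\frac\beta{\delta t}+\gamma(\delta\eta)\Big).$$
Since $\gamma$ is finite by (7), this proves (8).

**Conclusion.** Apply (8) $J=\lceil\log t/\log(1/\delta)\rceil$ times, and then apply (7) at $\delta^J\le1/t$. We obtain
$$t\gamma(1)\le(J+1)(\log d)^{O(J)}\beta/\delta .$$
Choose $\log(1/\delta)=\sqrt{\log t\,\log\log d}+O(1)$. $\square$

## 6 Proof of the copy complexity bounds

Let $\mathcal F$ be the closure of the convex set of profiles of $t$-copy POVMs. Measuring a random Pauli operator on each copy gives a profile $f^0$ with $f^0_P\ge d^{-2}$. Let $f^*$ attain
$$V=\min_{f\in(\mathcal F+f^0)/2}\ \max_{O\in\mathcal O}\ \sum_Po_P^2/f_P .$$
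Then $f_P^*\ge1/(2d^2)$ and $1/2\le V\le d^2$. By Theorem 1.2,
$$\Gamma_t(\mathcal O)\le V\le2\Lambda\,\Gamma_t(\mathcal O).$$
So Theorem 1.3 follows once we show $\Omega(V/\varepsilon^2)\le n^*\le O(V\log(2|\mathcal O|)/\varepsilon^2)$.

### 6.1 Learning algorithm

We recenter as in [CLL24]. Single-copy tomography reaches Frobenius error $\alpha$, with probability $0.9$, using $O(d^2/\alpha^2)$ copies [GKKT20]. Take $\alpha=d\varepsilon$ and project onto the balanced states. This gives a state $\tilde\rho$ with $\|\tilde\rho\|\le4/d$ and $\|\rho-\tilde\rho\|_F\le d\varepsilon$, at a cost of $O(1/\varepsilon^2)$ copies.

By mixing each copy with a known state, we can prepare
$$\rho/4+(I/d-\tilde\rho/4)=\rho_\theta,$$
where $\theta_P=\mathrm{tr}(P(\rho-\tilde\rho))/4$ and $\zeta\le d^2\varepsilon/4$.

Take a POVM with profile $f\ge f^*/2$. Conjugate it by $g^{\otimes t}$ for a random Pauli operator $g$, and record $g$. This keeps the profile and makes distinct scores orthogonal under $\mu$. On each batch, estimate $\sum_Po_P\theta_P$ by
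$$\sum_P\frac{o_Ps_P}{tf_P}.$$
Under $\mu$ this statistic has second moment at most $2V/t$. By (1), its second moment under $\rho_\theta$ is at most $6V/t$, and its bias is at most
$$(t\zeta)^2\sqrt{2V/t}\le d^8\varepsilon^2/8\le\varepsilon/8 .$$
Median of means over $O(V\log(2|\mathcal O|)/(t\varepsilon^2))$ batches gives error at most $\varepsilon/4$ for all $O$, with probability $0.9$. Multiply each estimate by $4$ and add $\mathrm{tr}(O\tilde\rho)$.

### 6.2 Lower bound

First-order optimality of $f^*$ gives a distribution $\pi$ on the observables that attain the maximum, with the following property. For the weights $w_P=\mathbb E_\pi o_P^2/(f_P^*)^2$, the linear form $\sum_Pw_Pf_P$ is maximized over $(\mathcal F+f^0)/2$ at $f^*$, where it equals $V$. Hence $\sum_Pw_Pf_P\le2V$ for all $f\in\mathcal F$.

Draw $O\sim\pi$ and a uniform Pauli operator $g$. Write $gOg^\dagger=\sum_Po'_PP$, and set
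$$\theta_P=\frac{3\varepsilon\,o'_P}{f_P^*V}.$$
By Cauchy–Schwarz, $\zeta\le\sum_P|\theta_P|\le3\varepsilon d^2\sqrt{2/V}$. So $\rho_\theta$ is a balanced state and $t\zeta\le1/4$. Also $\mathrm{tr}(gOg^\dagger\rho_\theta)=3\varepsilon$. A correct protocol therefore distinguishes $\rho_\theta$ from $I/d$, and the relative entropy between the two transcript laws is $\Omega(1)$.

Consider one round, with outcome laws $p_0$ and $p_\theta$. By (1),
$$D(p_0\|p_\theta)\le4\,\mathbb E_\mu\Big(\sum_P\theta_Ps_P\Big)^2+4(t\zeta)^4 .$$
Averaging over $g$ removes the cross terms. So the first term has mean
$$\frac{36t\varepsilon^2}{V^2}\sum_Pw_Pf_P\le\frac{72t\varepsilon^2}{V}.$$
The second term is $O(t\varepsilon^2/V)$, because $t\le d^2$ and $\varepsilon\le d^{-8}$.

Under $I/d$, the adaptively chosen POVMs are independent of $(O,g)$. The chain rule over $n^*/t$ rounds therefore gives $n^*\varepsilon^2/V=\Omega(1)$. $\square$

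## 7 The Gaussian criterion and the square-root law

*Proof of Corollary 1.4.* Put $N=I+t^{-1/2}\sum_Pm_PP\succeq0$. We show that $N/2$ is hidden. Theorem 5.1 then gives the claim, since $\mathbb E\,m_P^2\le1$.

Take a test, complete its encoding, and put $q=\mathbb E\tau(T_x)$. Expand $H=I\otimes H_0+\sum_PP\otimes H_P$, and let $q_P=\mathbb E\,\mathrm{tr}(\hat u_XH_P^2)$. Since $H^2\preceq H$, we have $\sum_Pq_P\le q$.

Let $R_P$ be the outcome of measuring $H_P$ on $U$. The Gaussian transport inequality gives $\mathbb E\big[\mathbb E[y_P\mid R_P]^2\big]\le2I(y_P:U)$. By independence of the $y_P$,
$$\sum_PI(y_P:U)\le I(X:U)\le\kappa .$$
By Cauchy–Schwarz, the value of the test on $N$ is
$$q+t^{-1/2}\sum_P\mathbb E[y_PR_P]\le q+\sqrt{2q\kappa/t}\le2(q+\kappa/t).\qquad\square$$

As an illustration, we recover both sides of the known Fisher information law for tomography, up to $d^{o(1)}$.

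**Achievability.** Let $t\le d^2/16$ and $r=\lceil\sqrt t\rceil$. Let $\Pi$ project onto the top $r$ eigenvectors of the traceless GUE matrix $\sum_Py_PP$. The top $r$ eigenvalues have expected average $\lambda=\Theta(d)$. By unitary invariance,
$$\mathbb E\Big[\sum_Py_PP\ \Big|\ \Pi\Big]=\lambda\Big(\Pi-\frac r{d-r}(I-\Pi)\Big)\succeq-O(\sqrt t)\,I .$$
Let $X$ be $\Pi$ with a small constant probability, and an independent copy of $\Pi$ otherwise. After a fine discretization, Corollary 1.4 applies. By Clifford symmetry, $\mathbb E\,m_P^2=\Theta(\lambda^2r/d^3)=\Theta(\sqrt t/d)$ for every $P$.

**Impossibility.** Let $\sigma$ be $t$-spread. Draw an eigenvector of $\sigma_x$ with probability equal to its eigenvalue, and let $U$ hold $j$ copies of it. Let $H$ project $AU$ onto the symmetric subspace. Lemma 3.3 gives
$$\frac{1+j\,\mathbb E\,\mathrm{tr}\,\sigma_x^2}{j+1}\le2\,\frac{1+j/d}{j+1}+\frac{2(1+j\log d)}t .$$
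With $j=\lceil\sqrt t\rceil$, this yields $\mathbb E\,\mathrm{tr}\,\sigma_x^2=O(\log d/\sqrt t)$. Hence the average of $f_P$ over $P$ is $O(\sqrt t\log d/d)$.
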